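# On the Limit Clusterings of Quick Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quick Shift is known not to assign a sample to a mode on the far side of a density valley, even when the density is only Hölder continuous. We show that this guarantee cannot be improved in any dimension $d\ge2$. We construct densities, satisfying all the assumptions of that result, on which Quick Shift approaches every clustering that respects the valleys, each along its own subsequence of sample sizes.

## 1 Introduction

Quick Shift [11] links each sample to the nearest sample with a larger kernel density estimate (KDE), provided that one lies within distance $\tau$. The resulting trees are the clusters. Jiang [6] analyzed the procedure for Hölder densities, and showed that the roots recover the modes and that no sample is assigned to a mode from which a valley separates it.

The second guarantee looks incomplete. It determines the cluster of a point only when all modes but one lie across a valley. For a bimodal density it says nothing about the points below the saddle, and these can carry nearly all of the mass. One would expect a finer analysis to identify where they go.

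We prove that under the assumptions of [6] there is nothing more to identify. Starting from a smooth reference density, we make an arbitrarily small Hölder deformation that preserves the modes and the shape of the cluster tree. On the resulting single density, **every measurable assignment of points to modes that crosses no valley is almost surely a subsequential limit of Quick Shift**. In particular, the procedure has no population clustering. There is a bimodal density on which, whatever clustering is declared correct, Quick Shift misassigns 99% of the sample for infinitely many $n$.

The same density works for all the kernels allowed in [6], all small $\tau$, and a whole range of bandwidths. Every polynomial bandwidth allowed in [6] is covered for some Hölder exponent, and the recommended bandwidth $n^{-1/(4+d)}$ is covered for every exponent below one. Such deformations are typical in the sense of Baire category. We also give a finite sample version with smooth densities whose Lipschitz constants do not depend on $n$.

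The proof has two parts. We first cover the density with small pyramids, arranged so that Quick Shift must climb to an apex and then hop from apex to apex along a route of our choice. The pyramids are unwanted modes. We then build a deformation of the original density that has no new modes, but whose KDE is uniformly close to the landscape with pyramids.

## 2 Assumptions and Supporting Results

### 2.1 Setup

Throughout, $d\ge2$, and $x_1,x_2,\dots$ are i.i.d. from a distribution $\mathcal F$ with density $f$ on $\mathbb R^d$. We write $\mathcal F_n$ for the empirical measure, $\Omega=\{f>0\}$, and $L_f(\lambda)=\{f\ge\lambda\}$. Balls $B(x,r)$ are closed.

**Assumption A (Finitely Many Modes).** $f$ is continuous on $\mathbb R^d$, $\Omega$ is bounded, and the set $\mathcal M$ of local maximizers of $f$ in $\Omega$, strict or not, is finite.

The points of $\mathcal M$ are the *modes*. Finiteness forces each to be a strict local maximizer.

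**Definition 1 (Quick Shift Labels).** Let $X$ be a finite set with scores $u:X\to\mathbb R$. The *parent* of $x\in X$ is the nearest point of $X$ with a strictly larger score, if there is one within distance $\tau$. Otherwise $x$ is a *root*. Following parents from $x$ gives a path ending at a root, and the *label* of $x$ is the mode nearest to that root. Ties are broken arbitrarily.

**Definition 2 (Accessible Modes).** For $x\in\Omega$, let $A_f(x)$ be the connected component of $L_f(f(x))$ containing $x$, and let $M_f(x)=\mathcal M\cap A_f(x)$.

The set $M_f(x)$ is nonempty. Indeed, every neighborhood of $A_f(x)$ contains a nonempty relatively open and closed subset of $L_f(f(x))$. A maximizer of $f$ on that subset is a mode, and $\mathcal M$ is finite. Also, $\{x\in\Omega:m\notin M_f(x)\}$ is open, because a Hausdorff limit of compact connected sets is connected. Hence
$$V_m=\{x\in\Omega: M_f(x)=\{m\}\}$$
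is an open neighborhood of $m$. We fix $\tau_0>0$ such that $N_m:=B(m,\tau_0)\subset V_m$ for all $m$, and put $N=\bigcup_m N_m$. The threshold $r_M/2$ of [6, Theorem 1] is a valid choice.

Our examples will satisfy all the assumptions that [6] places on the density.

**Definition 3 (Assumptions 1, 2, 4 and 5 of [6]).** A density is *$\alpha$-standard* if the following hold.

- (a) It is $\alpha$-Hölder with compact support.
- (b) For each $\epsilon>0$ there is $\delta>0$ such that, for $0<\lambda\le\lambda'<\lambda+\delta$, every point of $L_f(\lambda)$ at distance at least $\epsilon$ from its boundary lies in $L_f(\lambda')$.
- (c) Its local maxima are finitely many points. It is twice differentiable near each of them, with negative definite Hessian there.
- (d) For each $\sigma,r>0$ there is $\eta>0$ with the following property. If $A$ is a component of $L_f(\lambda)$ with $\lambda>0$ and $A\not\subset\bigcup_m B(m,r)$, then $\mathrm{Vol}(B(x,\sigma)\cap A)>\eta$ for all $x\in\partial A$.

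The construction can start from any density of the following kind.

**Assumption B (Reference Density).** $f$ is Lipschitz on $\mathbb R^d$ and $C^\infty$ on $\Omega$. The set $\Omega$ is bounded, and both $\Omega$ and its complement are connected. There are finitely many critical points in $\Omega$, all nondegenerate, and none is a local minimum.

### 2.2 KDE Bounds

A *kernel* is a bounded probability density $K$ that is a non-increasing function of $|v|$ and has a finite first moment. This includes all kernels allowed in [6]. Let $\mathcal K_j$ be the set of kernels with $K(0)\le j$ and $\int|v|K(v)\,dv\le j$. Put $K_h=h^{-d}K(\cdot/h)$ and
$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-x_i),\qquad \sigma_{n,h}=\sqrt{\frac{\log n}{nh^d}}.$$

**Lemma 1.** There is $C_d$ such that, for any bounded density $f$ and $n\ge2$, the following hold with probability at least $1-n^{-2}$. For all open or closed balls $B$,
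$$|\mathcal F_n(B)-\mathcal F(B)|\le C_d\Big(\sqrt{\mathcal F(B)\tfrac{\log n}{n}}+\tfrac{\log n}{n}\Big).\tag{1}$$
For all kernels $K$ and all $h>0$,
$$\|\hat f_h-K_h*f\|_\infty\le C_d\Big(\sqrt{\|f\|_\infty K(0)}\,\sigma_{n,h}+K(0)\,\sigma_{n,h}^2\Big).$$

*Proof.* Inequality (1) is the Vapnik–Chervonenkis relative deviation bound for balls [5, Theorem 15]. The sets $B_t=\{K>t\}$ are balls, and
$$\hat f_h(x)-K_h*f(x)=h^{-d}\int_0^{K(0)}(\mathcal F_n-\mathcal F)(x+hB_t)\,dt .$$
Apply (1) with $\mathcal F(x+hB_t)\le\|f\|_\infty h^d\,\mathrm{Vol}(B_t)$. By Cauchy–Schwarz, $\int_0^{K(0)}\mathrm{Vol}(B_t)^{1/2}dt\le K(0)^{1/2}$. ∎

## 3 Assignments That Are Excluded

A *labeling* is a Borel map $\ell:\Omega\to\mathcal M$. Let $\hat\ell_n$ denote the Quick Shift labels for $X=\{x_1,\dots,x_n\}$ and $u=\hat f_h$. Define
$$\mathrm{err}_n(\ell)=\frac1n\#\{i\le n:\hat\ell_n(x_i)\ne\ell(x_i)\},$$
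$$\Delta_f^-(\ell)=\mathcal F\{x:\ell(x)\notin M_f(x)\},\qquad \Delta_f^+(\ell)=\mathcal F\{x:M_f(x)\ne\{\ell(x)\}\}.$$
Thus $\Delta_f^-$ is the mass on which the valleys forbid $\ell$, and $\Delta_f^+$ is the mass on which they do not force it.

The next theorem is the known guarantee [6, Theorem 3], [7, Theorem 2], recast in the form that we will show to be sharp.

**Theorem 1 (Valley Guarantee).** Let Assumption A hold. Fix a kernel and $\tau\in(0,\tau_0]$, and let $h_n\to0$ with $\sigma_{n,h_n}\to0$. For every labeling $\ell$, almost surely,
$$\Delta_f^-(\ell)\le\liminf_n\mathrm{err}_n(\ell)\le\limsup_n\mathrm{err}_n(\ell)\le\Delta_f^+(\ell).$$

**Remark 1.** We have $m\notin M_f(x)$ exactly when $x$ and $m$ are $(r_s,\delta)$-separated in the sense of [6] for some $r_s,\delta>0$. If $m\in A_f(x)$, then for every $\eta>0$ a path joins them inside $\{f>f(x)-\eta\}$, so they are not separated. Otherwise they lie in different components of $L_f(\mu)$, where $\mu=\min\{f(x),f(m)\}$. By compactness they lie in different components of some $L_f(\mu-\eta)$, and $\{f\le\mu-\eta\}$ is a separating set.

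We prove Theorem 1 through a deterministic statement that is needed again later.

**Definition 4.** For a function $g$, a finite set $X\subset\Omega$ with scores $u$ is a *$(g,\delta,\lambda)$-input* if $|u-g|\le\delta$ on $X$ and every point of $L_f(\lambda)$ is within $\delta$ of $X$.

**Lemma 2.** Let Assumption A hold. Let $F\subset\Omega$ be compact, and let $m$ be a mode with $m\notin M_f(x)$ for all $x\in F$. Let $0<\lambda<\min_Ff$ and $0<\tau_1\le\tau_0$. There is $\delta>0$ such that, for every $(f,\delta,\lambda)$-input and every $\tau\in[\tau_1,\tau_0]$, no point of $X\cap F$ has label $m$.

*Proof.* Otherwise there are inputs with $\delta_k\to0$ and paths $\pi_k$ with label $m$ whose starting points converge to some $x\in F$. Consider points $y_k\in\pi_k$ converging along a subsequence to $y$. Scores increase along paths, so $f(y)\ge f(x)$.

If $y$ is not a mode, there are points $z$ arbitrarily close to $y$ with $f(z)>f(y)$. For large $k$, an input point near $z$ has a larger score than $y_k$. So $y_k$ has a parent, at a distance tending to zero.

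If $y$ is a mode, any limit $y'$ of parents of $y_k$ lies in $N_y$ and has $f(y')\ge f(y)$. Since $y\in A_f(y')$ and $A_f(y)=\{y\}$, this forces $y'=y$.

Hence the longest step of $\pi_k$ tends to zero, and the roots approach $\mathcal M$ and so converge to $m$. A Hausdorff limit of the $\pi_k$ is then a connected subset of $L_f(f(x))$ containing $x$ and $m$, a contradiction. ∎

*Proof of Theorem 1.* By Lemma 1, Borel–Cantelli and uniform continuity, almost surely the sample is eventually an $(f,\delta,\lambda)$-input for each $\delta,\lambda>0$. Exhaust each open set $\{x:m\notin M_f(x)\}$ by compact sets and apply Lemma 2. This shows that the fraction of samples with $\hat\ell_n(x_i)\notin M_f(x_i)$ tends to zero. Both bounds now follow from the law of large numbers. ∎

## 4 Assignments That Occur

Fix a density $f_0$ satisfying Assumption B, with its $\Omega$, $\tau_0$ and $N$, and fix $0<\alpha<1$.

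**Definition 5 (Deformations).** A *deformation* is a homeomorphism $\Phi$ of $\mathbb R^d$ that fixes $N$ and $\mathbb R^d\setminus\Omega$ pointwise. For a density $f$, write $f^\Phi=f\circ\Phi\,/\int f\circ\Phi$. Let $\mathcal H_0$ be the group of $C^\infty$ diffeomorphisms equal to the identity outside a compact subset of $\Omega\setminus N$. The deformations for which $f_0\circ\Phi$ is $\alpha$-Hölder form a complete metric space under
$$\|\Phi-\Psi\|_\infty+\|\Phi^{-1}-\Psi^{-1}\|_\infty+[f_0\circ\Phi-f_0\circ\Psi]_\alpha ,$$
where $[\cdot]_\alpha$ is the Hölder seminorm. Let $\mathcal H$ be the closure of $\mathcal H_0$ in this space.

The density $f_0^\Phi$ has the same modes as $f_0$, and $\Phi$ maps its cluster tree onto that of $f_0$, with all levels scaled by one constant. Its accessible modes at $x$ are $M_{f_0}(\Phi(x))$, so $\tau_0$ remains valid. For $\Phi\in\mathcal H_0$ it again satisfies Assumption B.

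**Lemma 3.** For every $\Phi\in\mathcal H$, the density $f_0^\Phi$ is $\alpha$-standard.

**Parameter settings.** We consider bandwidth sequences with
$$h_n\to0,\qquad \inf_n\frac{h_{n+1}}{h_n}>0,\qquad nh_n^{d+2\beta}\to\infty\ \text{ for some }\beta>\alpha.\tag{2}$$
For $h_n\asymp n^{-\gamma}$ this says $0<\gamma<1/(d+2\alpha)$.

Our main result is that both bounds of Theorem 1 are attained, for all labelings, by one density. The remaining proofs are in the appendix.

**Theorem 2 (Every Accessible Clustering Is a Limit).** There is a dense $G_\delta$ set of $\Phi\in\mathcal H$ for which $f=f_0^\Phi$ has the following property. For every labeling $\ell$, almost surely,
$$\liminf_n\mathrm{err}_n(\ell)=\Delta_f^-(\ell)\qquad\text{and}\qquad\limsup_n\mathrm{err}_n(\ell)=\Delta_f^+(\ell),$$
simultaneously for all kernels, all $\tau\in(0,\tau_0]$, and all bandwidth sequences satisfying (2).

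So $\ell$ is a subsequential limit of Quick Shift if and only if $\ell(x)\in M_f(x)$ almost everywhere. Since the conclusion is simultaneous in the parameters, it also covers data-driven bandwidths that satisfy (2).

**Corollary 1.** Let $0<\gamma<1/(d+2\alpha)$ and $\epsilon>0$. There is an $\alpha$-standard density with two modes such that, for $h_n\asymp n^{-\gamma}$, any kernel and any $\tau\in(0,\tau_0]$, every labeling $\ell$ has $\limsup_n\mathrm{err}_n(\ell)>1-\epsilon$ almost surely.

*Proof.* Let $p$ be the equal mixture of two standard Gaussians centered at $\pm ae_1$, with $a>1$. Its critical points are two nondegenerate modes and a nondegenerate saddle at $0$. For small $t>0$, the density $f_0\propto(p-t)_+$ satisfies Assumption B, and both modes are accessible wherever $0<f_0<f_0(0)$. This open set has mass above $1-\epsilon$ when $a$ is near $1$ and $t$ is small. Its preimage under $\Phi$ has $f_0^\Phi$-mass above $1-\epsilon$ when $\Phi$ is near the identity. Apply Theorem 2. ∎

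**Remark 2.** In the plane, the limits include labelings that alternate $m,m',m,m'$ around a level curve. These cannot be the basins of any ascending flow, because the trajectories would have to cross. Quick Shift can realize them because one path can jump over another.

Theorem 2 rests on a finite sample statement.

**Theorem 3 (Finite Sample Version).** Let $f$ satisfy Assumption B, let $\ell$ be a labeling, and let $0<\epsilon\le1$ and $j\ge1$. There is $C\ge1$ such that, for all sufficiently small $r$ and all $0<w\le r/C$, there is $\Theta\in\mathcal H_0$ with
$$\|\Theta-\mathrm{id}\|_\infty\le Cr,\qquad \mathrm{Lip}(\Theta)\le Cr/w,$$
and with the following property. Draw $n\ge2$ samples from any density $f'$ that vanishes outside $\Omega$ and satisfies $\|f'-f^\Theta\|_\infty\le r/C$. With probability at least $1-2n^{-2}$,
$$\mathrm{err}_n(\ell)\le\Delta_f^-(\ell)+\epsilon$$
for all $K\in\mathcal K_j$, all $\tau\in[\tau_0/j,\tau_0]$, and all $h$ with
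$$Cw\le h\le r/C,\qquad \sigma_{n,h}\le r/C.\tag{3}$$

**Remark 3.** Suppose $h$ is small and $nh^{d+2}\ge\log n$, and take $r=Ch$ and $w=h/C$. Then $f^\Theta$ is a smooth Morse density on $\Omega$, within $O(h)$ of $f$, whose Lipschitz constant is bounded independently of $n$ and $h$. So the valley guarantee is also the best one that can hold uniformly over Lipschitz balls.

## 5 Steering Quick Shift

The first step toward Theorem 3 builds a landscape $g$ that forces the desired labels, even when the scores are perturbed adversarially. It is essential that the height of the modification and the tolerated error are both of order $r$.

**Lemma 4 (Steering).** Let $f$ satisfy Assumption B, let $\ell$ be a labeling, and let $0<\epsilon<1$ and $0<\tau_1\le\tau_0$. There are $\Lambda,c,\lambda>0$ and a compact set $U\subset\Omega\setminus N$ free of critical points such that, for all small $r$, there are a function $g$ and a Borel set $G\subset\Omega$ with these properties.

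1. $g$ is $\Lambda$-Lipschitz, $0\le g-f\le\Lambda r$, and $g=f$ outside $U$.
2. $\mathcal F(G)\ge1-\Delta_f^-(\ell)-\epsilon$.
3. For every $(g,cr,\lambda)$-input and every $\tau\in[\tau_1,\tau_0]$, each $x\in X\cap G$ has label $\ell(x)$.

The second step imitates $g$ by a deformation of $f$. The two differ substantially only inside thin walls, which the kernel averages away.

**Lemma 5 (Imitation).** Let $f$, $U$ and $\Lambda$ be as above and let $\theta>0$. There is $C_1$ such that the following holds for all small $r$, all $g$ with property 1, and all $0<w\le r/C_1$. There are $\Theta\in\mathcal H_0$ and $s\ge r/C_1$ with $\|\Theta-\mathrm{id}\|_\infty\le C_1r$, $\mathrm{Lip}(\Theta)\le C_1r/w$, and
$$|f\circ\Theta-g|\le\theta r\quad\text{outside}\quad Y=\{x:\text{some coordinate of }x\text{ is within }w\text{ of }s\mathbb Z\}.$$

## 6 Related Works

**Quick Shift.** The procedure is due to Vedaldi and Soatto [11], and density peaks clustering [10] uses the same parent rule. The closest results to ours are the assignment guarantees of Jiang [6] and of Jiang, Jang and Kpotufe [7]. Lemma 2 follows their argument that short ascending steps cannot cross a valley. Verdinelli and Wasserman [12] study the distances to parents and use them to detect modes. These works leave undetermined the labels of points with several accessible modes. Theorem 2 shows that, under the assumptions of [6], those labels cannot be determined.

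**Hill-Climbing on Smooth Densities.** For smooth Morse densities, mean shift and several of its variants recover the basins of the gradient flow [2, 3]. Arias-Castro and Qiao [3] observe that a population version of Quick Shift is hard to define, and ask whether it is consistent on entire basins. Zhang and Chen [13] prove such consistency after inserting a gradient step before each search for a parent. Our results do not address a fixed smooth density. They show that no population version exists on the Hölder class, and that convergence on smooth densities cannot be uniform over Lipschitz balls.

**Techniques.** It is known in scale-space theory that smoothing can create a mode by erasing a thin ridge [8]. Lemma 5 exploits this effect, and is a quantitative relative of the approximation of maps by diffeomorphisms in dimension at least two [4]. Obtaining irregular behavior from Baire category in a space of homeomorphisms, or from successive small conjugations, goes back to Oxtoby and Ulam [9] and Anosov and Katok [1].

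## 7 Conclusion

For typical Hölder deformations of a reference density, we determined exactly which clusterings are limits of Quick Shift: those that cross no valley. A stronger assignment guarantee therefore requires stronger assumptions than those of [6]. Our results leave two cases undecided. At $\alpha=1$ we obtain only the finite sample statement, in which the density depends on $n$. For a given $\alpha$, we do not treat bandwidths of order $n^{-1/(d+2\alpha)}$ or smaller, where the noise of the KDE exceeds the tolerance of the construction.

## Appendix

### Steering Proofs

Call a polygonal path *ascending* if the derivative of $f$ along it, at unit speed, is bounded below by a positive constant.

**Lemma 6.** Let Assumption B hold. If $p\in\Omega$, $f(p)$ is a regular value, and $m\in M_f(p)$, then there is an ascending polygonal path from $p$ to a point of $N_m$.

*Proof.* Put $\mu=f(p)$ and $A=A_f(p)$, a compact connected manifold with boundary. We first show that $\partial A$ is connected. Every component of $\{f<\mu\}$ meets the connected set $\mathbb R^d\setminus\Omega$, since otherwise it would contain a local minimum in $\Omega$. So $\{f<\mu\}$ is connected. By the Jordan–Brouwer theorem, a component $S$ of $\partial A$ separates $\mathbb R^d$, and the connected sets $\operatorname{int}A$ and $\{f<\mu\}$ lie on opposite sides. Every point of $\partial A$ is in the closure of both, so $\partial A=S$.

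A descending gradient line starting in $A$ either reaches $S$ or converges to a critical point. There are no local minima, so by the stable manifold theorem the second case occurs only for a null set of starting points. Hence some ascending gradient line runs from a point $q\in S$ to a point $y\in N_m$ with $f(y)>\mu$.

Let $\varphi_t$ be the flow of $\nabla f/|\nabla f|^2$, and let $\zeta:[0,1]\to S$ be a smooth path from $p$ to $q$. For small $t_0>0$, follow $t\mapsto\varphi_{t_0t}(\zeta(t))$, along which $f=\mu+t_0t$, and then follow the gradient line to $y$. The derivative of $f$ is positive on both compact pieces, so a sufficiently fine inscribed polygon is ascending. ∎

*Proof of Lemma 4.* Let $L\ge1$ be a Lipschitz constant of $f$. No constant below depends on $r$.

**Step 1: Blocks and roads.** Let $W$ be the set of $p\in\Omega\setminus N$ such that $f(p)$ is a regular value and $\ell(p)\in M_f(p)$. The critical levels are null sets, so
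$$\mathcal F(W)+\sum_m\mathcal F(N_m\cap\{\ell=m\})=1-\Delta_f^-(\ell).$$
For $p\in W$ choose an orthonormal basis with $\langle\nabla f(p),e_k\rangle>0$ for all $k$, and consider the cubes $Q=\{p-\sum_kt_ke_k:0\le t_k\le t\}$. For small $t$, the cube lies in $\Omega\setminus N$ and these $d$ directional derivatives are positive on it. By the Lebesgue density theorem, for almost every $p$ and all small $t$ we also have $\mathcal F(Q\cap\{\ell\ne\ell(p)\})\le\epsilon\mathcal F(Q)/4$.

Vitali's covering theorem gives disjoint such cubes $Q_1,\dots,Q_J$, the *blocks*, that cover $W$ up to mass $\epsilon/4$. Let $p_i$ be the distinguished vertex of $Q_i$ and put $m_i=\ell(p_i)$. Order the blocks so that $f(p_1)\le\dots\le f(p_J)$. The set
$$G_0=\bigcup_m\big(N_m\cap\{\ell=m\}\big)\cup\bigcup_i\big(Q_i\cap\{\ell=m_i\}\big)$$
has mass at least $1-\Delta_f^-(\ell)-\epsilon/2$.

Take an ascending path from $p_i$ to $N_{m_i}$ by Lemma 6. The mode $m_i$ is accessible from every point of it, so it meets no other $N_m$. Stop it just before it first meets $N_{m_i}$, at a point $q_i\in V_{m_i}$. Call the result the *road* $\gamma_i$, and put $T_i=Q_i\cup\gamma_i$ and $\Gamma=\bigcup_i\gamma_i$. Roads may cross each other and may cross later blocks. However,
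$$T_i\cap Q_k=\emptyset\qquad\text{for }k<i,\tag{4}$$
because the blocks are disjoint and $f>f(p_i)\ge\max_{Q_k}f$ on $\gamma_i\setminus\{p_i\}$.

From a point of $Q_i$ we can ascend along the segment to $p_i$, and from a point of $\gamma_i$ we can ascend along the road. So there is $\kappa>0$ such that, for all $y\in T_i$ and $0<t<|y-q_i|$,
$$\text{some }y'\in T_i\text{ has }|y'-y|\le t\text{ and }f(y')\ge f(y)+\kappa t.\tag{5}$$

Let $U\subset\Omega\setminus N$ be a compact neighborhood of $\bigcup_iT_i$ free of critical points. Let $F_m\subset V_m$ be a compact set containing $N_m$ and a neighborhood of each $q_i$ with $m_i=m$. Choose $\lambda>0$ below the minimum of $f$ on all these sets.

**Step 2: Lanes.** Divide $\mathbb R^d$ into closed axis-parallel cubic *cells* of side $r$, and write $\square_z$ for the cell with center $z$. For large $D$, any ball of radius $Dr$ contains at least a constant times $D^d$ centers. For $E\ge1$, at most a constant times $DE^{d-1}$ of these are within $Er$ of $\Gamma$, which is a finite union of segments.

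Since $d\ge2$, we can therefore make the following recursive choices, starting from $E_1=1$. Choose $D_i\ge\sqrt d$ so that every ball of radius $D_ir$ contains a center farther than $E_ir$ from $\Gamma$, and set
$$B_i=2D_i+\frac{2LD_i+1}{\kappa},\qquad R_i=B_i+\sqrt d,\qquad E_{i+1}=E_i+D_i+R_i.$$
The $i$th *lane* is the set of centers
$$\mathcal Z_i=\{z:\operatorname{dist}(z,T_i)\le D_ir,\ \operatorname{dist}(z,\Gamma)>E_ir\}.$$
For small $r$, the cells of all lanes lie in $U$, and the lanes have two properties.

*Progress: if $z\in\mathcal Z_i$ and $|z-q_i|>B_ir$, then some $z'\in\mathcal Z_i$ has $|z'-z|\le B_ir$ and $f(z')\ge f(z)+r$.* To see this, take $y\in T_i$ within $D_ir$ of $z$, and apply (5) with $t=(2LD_i+1)r/\kappa$. Then take a center $z'\in B(y',D_ir)$ farther than $E_ir$ from $\Gamma$.

*Separation: if $z\in\mathcal Z_i$ and $z'\in\mathcal Z_k$ with $k>i$, then $|z-z'|>R_ir$.* If $z$ is within $D_ir$ of $\gamma_i$, this follows from $E_k\ge D_i+R_i$. Otherwise $z$ is within $D_ir$ of $Q_i$, which by (4) is at a fixed positive distance from $T_k$.

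**Step 3: Pyramids.** On $\square_z$ let $\psi(x)=r/2-\|x-z\|_\infty$. Put
$$\eta=\frac{\epsilon}{8d},\qquad H=\sqrt d\,L+1,\qquad a_0=\frac{2H}{\eta},\qquad a_i=a_{i-1}+2LR_i+2.$$
Define $g=f+a_i\psi$ on the cells of $\mathcal Z_i$, and $g=f$ elsewhere. Since $\psi$ vanishes on cell boundaries, property 1 holds with $\Lambda=L+a_J$.

Let $G$ consist of the $x\in G_0$ with $\psi(x)\ge\eta r$ and $\operatorname{dist}(x,\Gamma)>(E_{J+1}+\sqrt d)r$. As $r\to0$, the first condition removes mass at most $2d\eta+o(1)$ and the second removes mass $o(1)$. This gives property 2.

**Step 4: Paths stay in their lanes.** Put $c=1/(12\sqrt d\,\Lambda)$ and $\delta=cr$, and take $r$ so small that $R_ir<\tau_1$ for all $i$. On a $(g,\delta,\lambda)$-input,
$$|u(x)-g(y)|\le r/3\qquad\text{whenever }x\in X\text{ and }|x-y|\le3\sqrt d\,\delta.\tag{6}$$
Say that $x\in X$ is *held at* $z\in\mathcal Z_i$ if $x\in\square_z$ and $u(x)\ge f(z)+Hr$. We claim that if $x$ is held at $z\in\mathcal Z_i$ and $|z-q_i|>B_ir$, then $x$ has a parent $x'$ that is held at a center of $\mathcal Z_i$.

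*Case 1: $\|x-z\|_\infty\ge2\delta$.* Take $y\in X$ within $\delta$ of $x-2\delta(x-z)/\|x-z\|_\infty$. Then $|y-x|\le3\sqrt d\,\delta$ and $\|y-z\|_\infty\le\|x-z\|_\infty-\delta$. Since $a_i\ge4H$,
$$g(y)-g(x)\ge(a_i-3\sqrt d\,L)\delta>2\delta.$$
So $u(y)>u(x)$, and $x$ has a parent $x'$ within $3\sqrt d\,\delta$. If $x'\notin\square_z$, then some $b\in\partial\square_z$ is within $3\sqrt d\,\delta$ of $x$. By (6), $u(x)\le f(b)+r/3<f(z)+Hr$, a contradiction. Thus $x'\in\square_z$, and $x'$ is held at $z$.

*Case 2: $\|x-z\|_\infty<2\delta$.* Take $z'$ from the progress property, so that $g(z')\ge g(z)+r$. By (6), a point of $X$ within $\delta$ of $z'$ has a larger score than $x$. So $x$ has a parent $x'$ with
$$|x'-z|\le B_ir+5\sqrt d\,\delta\le(B_i+\sqrt d/2)r.$$
The center $z''$ of a cell containing $x'$ satisfies $|z''-z|\le R_ir$. By separation, $z''$ is in no lane of index above $i$. Moreover, by (6),
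$$u(x')>u(x)\ge f(z)+(a_i/2-1/3)r.\tag{7}$$
If $z''\notin\mathcal Z_i$, then
$$u(x')\le f(x')+a_{i-1}r/2+r/3\le f(z)+(LR_i+a_{i-1}/2+1/3)r=f(z)+(a_i/2-2/3)r,$$
contradicting (7). So $z''\in\mathcal Z_i$, and (7) gives $u(x')\ge f(z'')+(a_i/2-1/3-LR_i)r\ge f(z'')+Hr$. This proves the claim.

**Step 5: Labels.** The input is also an $(f,(\Lambda+1)r,\lambda)$-input. For small $r$, Lemma 2, applied to $F_m$ and each mode other than $m$, shows that all points of $X\cap F_m$ have label $m$. This handles $G\cap N$.

Now let $x\in X\cap G\cap Q_i$. The center $z$ of its cell lies in $\mathcal Z_i$, and
$$u(x)\ge f(z)-\sqrt d\,Lr/2+a_i\eta r-r/3\ge f(z)+Hr.$$
So $x$ is held at $z$. Its path is finite, so by the claim it visits a cell whose center is within $B_ir$ of $q_i$. For small $r$ that cell lies in $F_{m_i}$. Hence $x$ has label $m_i=\ell(x)$. ∎

### Imitation Proofs

*Proof of Lemma 5.* We shrink most of each small cube to a tiny ball, and then move that ball to a place where $f$ has the desired value.

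Choose a compact neighborhood $U'$ of $U$ and a smooth $\chi:\mathbb R^d\to[0,1]$ equal to $1$ near $U'$, whose support is a compact subset of $\Omega\setminus N$ free of critical points. On that support define
$$v(x)=(g(x)-f(x))\frac{\nabla f(x)}{|\nabla f(x)|^2}.$$
Then $|v|\le C_0r$ for a constant $C_0\ge\sqrt d$, we have $v=0$ outside $U$, and
$$f(x+v(x))=g(x)+O(r^2).\tag{8}$$
Let $L$ be a Lipschitz constant of $f$. Fix $0<\eta<1$ with $(L+\Lambda)\sqrt d\,\eta\le\theta/2$, put $s=\eta r$, and assume $w\le s/4$. The cubes of the grid $s\mathbb Z^d$ are called *tiles*. A tile is *active* if it meets $U'$. Its *middle* is the concentric cube of side $s/2$.

**Step 1: Disjoint segments.** We find a constant $0<\rho\le\eta/10$, and a point $x_P$ in the middle of each active tile $P$, such that the segments $I_P=[x_P,x_P+v(x_P)]$ are more than $4\rho r$ apart.

Choose the points one at a time. Only earlier tiles $P'$ within $(2C_0+1)r$ of $P$ matter, and their number is bounded independently of $r$ and $\rho$. For each of them, exclude the $5\rho r$-neighborhood of the line through $x_{P'}$ with direction $\nabla f(x_{P'})$. Each line excludes a fraction $O((\rho/\eta)^{d-1})$ of the middle of $P$. Since $d\ge2$, for a small enough constant $\rho$ some point $x_P$ remains. The directions of $\nabla f(x_P)$ and $\nabla f(x_{P'})$ differ by $O(r)$. So all of $I_P$ is at distance at least $5\rho r-O(r^2)>4\rho r$ from the line, which contains $I_{P'}$.

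**Step 2: Shrinking.** Choose a smooth odd function $\phi:\mathbb R\to\mathbb R$ with $\phi(t+s)=\phi(t)+s$,
$$\phi(t)=\frac s2+\frac{\rho}{\sqrt d}\Big(t-\frac s2\Big)\ \text{ on }[w,s-w],\qquad \frac\rho{\sqrt d}\le\phi'\le\frac sw .$$
This is possible because the required mean slope on $[-w,w]$ lies between $1$ and $s/(2w)$. Apply $\phi$ to each coordinate, and put $\Theta_1(x)=x+\chi(x)(\phi(x)-x)$.

The Jacobian of $\Theta_1$ is a diagonal matrix with entries in $[\rho/\sqrt d,\,s/w]$, plus a matrix of norm $O(r)$ uniformly in $w$. For small $r$ its symmetric part is uniformly positive definite. So $\Theta_1\in\mathcal H_0$ and $\mathrm{Lip}(\Theta_1)\le2s/w$. The map $\Theta_1$ sends every tile into itself. For an active tile $P$ with center $z_P$, it sends $P\setminus Y$ into $B(z_P,\rho r)$.

**Step 3: Moving.** Consider any finite family of segments $[y,y+e]$, of length at most $C_0r$ and more than $4\rho r$ apart. For each, take a smooth cutoff with values in $[0,1]$ that equals $1$ within $\rho r$ of the segment, vanishes beyond $2\rho r$, and has gradient at most $2/(\rho r)$. Multiply it by $e$ and sum over the family. The time-one flow of this vector field translates each $B(y,\rho r)$ by its vector $e$. It moves points by at most $C_0r$, and by Grönwall's inequality its Lipschitz constant is at most $\exp(2C_0/\rho)$.

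Let $\Theta_2$ be this map for the segments $[z_P,x_P]$, which are at least $s/2\ge5\rho r$ apart. Let $\Theta_3$ be this map for the segments $I_P$. Then $\Theta=\Theta_3\circ\Theta_2\circ\Theta_1$ lies in $\mathcal H_0$ and satisfies the displacement and Lipschitz bounds for a suitable $C_1\ge4/\eta$.

If $P$ is active and $x\in P\setminus Y$, then $\Theta(x)\in B(x_P+v(x_P),\rho r)$. By (8),
$$|f(\Theta(x))-g(x)|\le L\rho r+O(r^2)+\Lambda\sqrt d\,s\le\theta r.$$
On an inactive tile, $g=f$, and $\Theta_2$ and $\Theta_3$ are the identity for small $r$. There the error is at most $L\sqrt d\,s\le\theta r$. ∎

### Limit Clustering Proofs

*Proof of Theorem 3.* Apply Lemma 4 with $\epsilon/2$ and $\tau_1=\tau_0/j$, and then Lemma 5 with $\theta=c/4$. Everywhere we have $|f\circ\Theta-g|\le C_2r$ for a constant $C_2$. Also $a:=\int f\circ\Theta=1+O(r)$ and $\|f'-f\|_\infty=O(r)$. Scaling the scores does not change Quick Shift, so we use $u=a\hat f_h$. For small $r$,
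$$|u-g|\le2\|\hat f_h-K_h*f'\|_\infty+2\|f'-f^\Theta\|_\infty+|K_h*g-g|+K_h*|f\circ\Theta-g|.$$
The third term is at most $\Lambda jh$. So on the event of Lemma 1, and under (3), the first three terms sum to at most $C_3r/C$, where $C_3$ does not depend on $C$. The last term is at most $cr/4+C_2r\,(K_h*\mathbf 1_Y)$.

The kernel has mass at most $j/t$ outside $[-t,t]^d$. An interval of length $2th$ meets at most $2th/s+2$ of the intervals $[ks-w,ks+w]$. Therefore, for any $t>0$,
$$K_h*\mathbf 1_Y\le\frac jt+4jd(2t)^{d-1}\Big(\frac{tw}{s}+\frac wh\Big)\le\frac jt+\frac{4jd(2t)^{d-1}(tC_1+1)}{C}.$$
Choosing first $t$ and then $C\ge C_1$ large gives $|u-g|\le cr$.

We may assume that some $h$ satisfies (3), and then $\log n/n\le r^{d+2}$. For small $r$, we have $f'\ge\lambda/2$ on every ball of radius $cr$ centered in $L_f(\lambda)$. By (1), each such ball contains a sample. So the sample is a $(g,cr,\lambda)$-input, and Lemma 4 gives $\mathrm{err}_n(\ell)\le\mathcal F_n(\Omega\setminus G)$.

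The $f'$-mass of $\Omega\setminus G$ is at most $\Delta_f^-(\ell)+\epsilon/2+O(r)$. By Hoeffding's inequality, its empirical mass exceeds this by more than $\epsilon/4$ with probability at most $e^{-n\epsilon^2/8}$. This is at most $n^{-2}$, because small $r$ forces large $n$. ∎

*Proof of Theorem 2.* Write $\Delta(\Psi,\ell)$ for $\Delta^-_{f}(\ell)$ with $f=f_0^\Psi$, so that
$$\Delta(\Psi,\ell)=\int_\Omega\mathbf 1\{\ell(x)\notin M_{f_0}(\Psi(x))\}\,f_0^\Psi(x)\,dx.$$
The sets $\{y:m\notin M_{f_0}(y)\}$ are open. By Fatou's lemma, $\Delta(\Psi,\ell)$ is lower semicontinuous in $\Psi$.

Let $\mathcal L$ be a countable family of labelings that is dense for convergence in Lebesgue measure. For an integer $j\ge1$ put $\beta_j=\alpha+(1-\alpha)/j$. For $\ell\in\mathcal L$, call $\Psi\in\mathcal H$ *$(\ell,j)$-good* if there is $b\in(0,1/j)$ with the following property. When sampling from $f_0^\Psi$, with probability at least $1-2^{-j}$,
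$$\mathrm{err}_n(\ell)\le\Delta(\Psi,\ell)+2/j\tag{9}$$
for all $K\in\mathcal K_j$, $\tau\in[\tau_0/j,\tau_0]$, $h\in[b/j,b]$, and $n\ge2$ with $nh^{d+2\beta_j}\ge\log n$.

**Step 1: The good set has dense interior.** Let $\Phi\in\mathcal H_0$. Apply Theorem 3 to $f_0^\Phi$ with $\epsilon=1/j$, and for small $b$ take
$$r=Cb^{\beta_j},\qquad w=\frac{b}{Cj}.$$
Every pair $(n,h)$ above satisfies (3), since $Cw\le h\le b^{\beta_j}$ and $\sigma_{n,h}\le h^{\beta_j}\le r/C$. It also satisfies $n\ge b^{-d}\log2$. So for small $b$ the failure probabilities $2n^{-2}$ sum to at most $2^{-j}$.

The function $f_0\circ\Phi\circ\Theta-f_0\circ\Phi$ has supremum $O(r)$ and Lipschitz constant $O(r/w)$. Its $\alpha$-Hölder seminorm is therefore $O(r/w^\alpha)=O(b^{\beta_j-\alpha})$. Both $\Theta$ and $\Theta^{-1}$ move points by $O(r)$. Hence $\Phi\circ\Theta\to\Phi$ in $\mathcal H$ as $b\to0$.

For small $b$, every $\Psi$ close enough to $\Phi\circ\Theta$ satisfies both $\Delta(\Psi,\ell)\ge\Delta(\Phi,\ell)-1/j$ and $\|f_0^\Psi-f_0^{\Phi\circ\Theta}\|_\infty\le r/C$. By Theorem 3, all such $\Psi$ are good. Since $\mathcal H_0$ is dense in $\mathcal H$, so is the interior of the good set.

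By Baire's theorem, the intersection of these interiors over all $\ell\in\mathcal L$ and $j\ge1$ is a dense $G_\delta$ set. Fix $\Phi$ in it and let $f=f_0^\Phi$.

**Step 2: The lower limit.** Let $\ell\in\mathcal L$, and let $b_j$ be the corresponding values of $b$. By Borel–Cantelli, almost surely the event (9) holds for all large $j$. Consider any kernel, any $\tau\in(0,\tau_0]$, and any sequence satisfying (2). There is $n_0$ such that, for all large $j$ and all $n\ge n_0$,
$$K\in\mathcal K_j,\qquad\tau\ge\tau_0/j,\qquad h_{n+1}\ge h_n/j,\qquad nh_n^{d+2\beta_j}\ge\log n.$$
For large $j$ we also have $b_j<h_{n_0}$. The first $n_j>n_0$ with $h_{n_j}\le b_j$ then has $h_{n_j}\in[b_j/j,b_j]$, and $n_j\to\infty$. So (9) gives $\liminf_n\mathrm{err}_n(\ell)\le\Delta_f^-(\ell)$.

This extends to an arbitrary labeling $\ell$ by approximating it with $\ell'\in\mathcal L$, because
$$|\mathrm{err}_n(\ell)-\mathrm{err}_n(\ell')|\le\mathcal F_n(\ell\ne\ell'),\qquad|\Delta_f^-(\ell)-\Delta_f^-(\ell')|\le\mathcal F(\ell\ne\ell').$$

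**Step 3: The upper limit.** Order the modes. Let $\ell'(x)$ be the first element of $M_f(x)\setminus\{\ell(x)\}$ if there is one, and $\ell(x)$ otherwise. Then $\Delta_f^-(\ell')=0$ and $\mathcal F(\ell\ne\ell')=\Delta_f^+(\ell)$. Since $\mathrm{err}_n(\ell)\ge\mathcal F_n(\ell\ne\ell')-\mathrm{err}_n(\ell')$, Step 2 gives $\limsup_n\mathrm{err}_n(\ell)\ge\Delta_f^+(\ell)$.

Theorem 1 supplies the two reverse inequalities. The null set in its proof does not depend on the kernel, $\tau$ or the bandwidths. ∎

*Proof of Lemma 3.* Let $f=f_0^\Phi$. Condition (a) holds by the definition of $\mathcal H$. Condition (c) holds because $\Phi$ preserves local maxima and fixes $N$.

For (b), note that $f$ has no local minimizer in $\Omega$, strict or not. So the continuous function $f(x)-\min_{B(x,\epsilon)}f$ has a positive lower bound $\delta$ on the compact set $\{x:\operatorname{dist}(x,\mathbb R^d\setminus\Omega)\ge\epsilon\}$. If $B(x,\epsilon)\subset L_f(\lambda)$ with $\lambda>0$, it follows that $f(x)\ge\lambda+\delta$.

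Suppose that (d) fails. Then there are components $A_k$ of $L_f(\lambda_k)$, not contained in $\bigcup_mB(m,r)$, and points $y_k\in\partial A_k$ converging to some $y$, with $\mathrm{Vol}(B(y_k,\sigma)\cap A_k)\to0$. We have $\lambda_k=f(y_k)\to f(y)$. The point $y$ is not a mode, since otherwise $A_k$ would shrink to $y$.

We obtain a contradiction by showing that every neighborhood $O$ of $y$ contains a nonempty open set lying in infinitely many $A_k$. This assertion is invariant under homeomorphisms, so it suffices to prove it for $f_0$.

If $y\in\Omega$, take a chart at $y$ in which $f_0-f_0(y)$ is a coordinate, or is $|\xi|^2-|\zeta|^2$ with $\dim\xi\ge1$. In the first case, increase that coordinate. In the second, shrink $\zeta$ to zero and then increase $|\xi|$. For a fixed small $\eta>0$ and all large $k$, this joins $y_k$ inside $A_k$ to a point $y_k'$ with $f_0(y_k')=f_0(y)+\eta$, lying in a fixed compact subset of the interior of $O$. A small ball around a limit point of the $y_k'$ lies in infinitely many $A_k$.

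If $y\in\partial\Omega$, then $\lambda_k\to0$. Since $\Omega$ is connected, some compact connected subset of $\Omega$ contains all the modes and a ball inside $O$. Each $A_k$ contains a mode, so for large $k$ it contains this subset. ∎
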